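# ON THE BANACH SPACES IN WHICH MINIMIZING SEQUENCES OF CONVEX FUNCTIONALS CAN BE RECOGNIZED AND CONSTRUCTED FROM LOCAL INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex Lipschitz functional is to be minimized on a closed convex set with dense linear span in a Banach space $E$. The functional can be examined only locally, at countably many adaptively chosen points of the set. We prove that a necessary and sufficient test for minimizing sequences exists if and only if the weak\* dual ball of $E$ is a Corson compact. The same condition characterizes the existence of a method that constructs such sequences, and randomization does not change it. We also characterize when a deterministic method can have an error estimate that depends on the solution but not on the functional. The dual ball must be Eberlein if the estimate counts finite cycles of queries, and uniformly Eberlein if it counts single queries. All three conditions hold in separable spaces, and all three fail in $L_\infty$.

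---

Throughout, $E$ is a real Banach space, $E'$ is its conjugate, and $B'$ is the unit ball of $E'$ with the weak\* topology. We fix a nonempty closed convex set $S\subset E$ whose linear span is dense in $E$ (otherwise replace $E$ by the closure of this span). Denote by $\mathcal F$ the class of convex functionals on $E$ with Lipschitz constant at most 1, and put $\mu(f)=\inf_S f\ge-\infty$. A sequence $v^n\in S$ is *minimizing* if $f(v^n)\to\mu(f)$.

Levitin $(^{1})$ asked how such sequences can be recognized. For bounded $S$ and convex $f$ with a Lipschitz gradient, he found a criterion valid in every Banach space:
$$\inf_{u\in S}\langle f'(v^n),u-v^n\rangle\to0.$$
Its analogue with directional derivatives fails already for $f(u)=|u|$. For functionals of maximum type he repaired it by using all the pieces that are active up to a tolerance $\delta$. These pieces, however, are not determined by the local behavior of $f$ and are not supplied by a subgradient oracle.

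We determine exactly when local information suffices in the nonsmooth convex case, both to recognize and to construct minimizing sequences, and when an error estimate is possible. The results are stated in 1° and 2° and proved in 3°–6°.

**1°.** The *germ* of $f$ at $x$ is its restriction to arbitrarily small neighborhoods of $x$. It determines the value, the subdifferential and all directional derivatives at $x$.

A *method* chooses queries $x_1,x_2,\dots\in S$, where $x_{t+1}$ is an arbitrary function of the germs of $f$ at $x_1,\dots,x_t$. The method may use full knowledge of $E$ and $S$, and no continuity or computability is required. Put $r_t(f)=\min_{s\le t}f(x_s)$. The method is *convergent* if $r_t(f)\to\mu(f)$ for every $f\in\mathcal F$. Its best queries then form a minimizing sequence.

A *test* receives in addition a sequence $v^n\in S$, and its $t$-th query may also depend on $v^1,\dots,v^t$. Its verdict is an arbitrary function of the whole sequence $(v^n)$ and of all the germs received. The test is *correct* if it always decides rightly whether $(v^n)$ is minimizing for $f\in\mathcal F$. By interleaving queries, any condition on the limits or repeated limits of countably many locally computed quantities $\gamma_k(v^n)$ is a test.

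A *randomized* method or test also depends on a random parameter. For fixed input, each query is assumed to be measurable with separable range. It is called convergent, or correct, if it succeeds on each input with probability at least $2/3$.

A compact space is a *Corson compact* if it embeds in the set of countably supported points of some product $\mathbb R^\Gamma$. We use the following standard fact ($(^{2})$, Ch. 5).

**(A)** *$B'$ is a Corson compact if and only if there is a set $\Gamma\subset E$ with dense linear span such that, for each $g\in E'$, the support $\{\gamma\in\Gamma:\langle g,\gamma\rangle\ne0\}$ is at most countable.*

Such spaces are called weakly Lindelöf determined.

**Theorem 1.** *The following are equivalent:*

a) *$B'$ is a Corson compact;*

b) *there is a convergent method;*

c) *there is a correct test;*

d) *there is a convergent randomized method;*

e) *there is a correct randomized test.*

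*Under a), there is a method that uses only values and one arbitrary subgradient of each functional per query, and that also solves constrained problems. Namely, let $f,q$ be any continuous convex functionals on $E$ with $\{q<0\}\cap S\neq\emptyset$, and let $Q=\{q\le0\}\cap S$. Then the infimum of $f$ over the queries lying in $Q$ equals $\inf_Qf$.*

**Remark 1.** The functionals that defeat a test in the proof have the form $\max_{c\in A}\langle c,P(u)\rangle$ considered in $(^{1})$, with $P(u)=(u,1)$. Thus, when a) fails, the $\delta$-active sets of $(^{1})$ cannot be replaced by local information at any sequence of points of $S$.

**Remark 2.** If a) holds and countably many functionals separate the points of $E$, then (A) shows that $E$ is separable. Hence there is neither a correct test nor a convergent method in $\ell_\infty$, in $L_\infty[0,T]$, or in the space of measures $C[0,T]'$. On the usual set of admissible controls the failure is complete.

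**Corollary.** *Let $S=\{u\in L_\infty[0,T]:|u(t)|\le1\}$. For every randomized method and every $\delta\in(0,1)$ there is a weak\* lower semicontinuous $f\in\mathcal F$ such that, with probability at least $9/10$,*
$$r_t(f)-\mu(f)\ge1-\delta\quad\text{for all }t.$$

The point $u=0$, chosen without any queries, has error at most 1.

**2°.** The usual estimates for first-order methods depend on a Lipschitz constant and on the solution, but not otherwise on the functional. We ask when any estimate of this kind is possible.

Many methods have inner loops of unknown length, so we allow the queries to be grouped into *cycles*. After each query the method decides, from the germs received so far, whether the current cycle has ended. Every cycle must be finite for every $f\in\mathcal F$. Let $t_k=t_k(f)$ be the end of the $k$-th cycle. By an *estimate* we mean numbers $\varepsilon_k(z)\ge0$, tending to zero for each $z\in S$, such that
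$$r_{t_k}(f)-f(z)\le\varepsilon_k(z)\qquad\text{for all } f\in\mathcal F,\ z\in S,\ k\ge1. \tag{1}$$

It is equivalent to require (1) only when $z$ is a minimum point of $f$ on $S$. Indeed, $f$ and $\max\{f,f(z)\}$ have the same germs at the queries as long as $r_t(f)>f(z)$.

A compact space is *Eberlein* if it is homeomorphic to a weakly compact subset of a Banach space. It is *uniformly Eberlein* if this Banach space can be taken to be a Hilbert space.

**Theorem 2.** *A deterministic method with cycles that admits an estimate (1) exists if and only if $B'$ is an Eberlein compact.*

**Theorem 3.** *A deterministic method that admits an estimate (1) with $t_k=k$ exists if and only if $B'$ is a uniformly Eberlein compact.*

**Remark 3.** The condition of Theorem 2 says that $E$ is a subspace of a weakly compactly generated space $(^{2})$. The condition of Theorem 3 says that $E$ has an equivalent uniformly Gâteaux smooth norm $(^{3})$. Separable spaces satisfy all three conditions, so the distinctions arise only in nonseparable spaces.

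The three classes are different. In the reflexive space of Kutzarova and Troyanski $(^{4})$, cycles can be estimated but the number of queries cannot. In Talagrand's space $(^{5})$, a convergent method exists but no method admits an estimate.

**Remark 4.** The complexity theory begun in $(^{6})$ concerns estimates that are uniform in $z$ on a bounded set. Such estimates have been related to martingale type $(^{7})$ and, recently, to fat-shattering dimensions $(^{8})$. We know of no earlier necessary and sufficient condition for convergence itself, for the existence of a test, or for an estimate of the form (1).

We shall use one more known fact.

**(B)** *If $K$ is an Eberlein compact, there are a reflexive space $H$ with a locally uniformly convex norm and an operator $T:H\to C(K)$ of norm at most 1 with dense range $(^{9-11})$. If $K$ is uniformly Eberlein, $H$ can be taken to be a Hilbert space $(^{3,12})$.*

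**3°.** We first construct the methods. Let $Z$ be a Banach space containing $E$. For each $w\in Z$ fix a point $\pi(w)\in S$ and functionals $n_w,d_w\in Z'$ of norm at most 1 such that
$$\langle n_w,w\rangle=\|w\|,\qquad \|w-\pi(w)\|\le2\operatorname{dist}(w,S),$$
$$\langle d_w,w-z\rangle\ge\operatorname{dist}(w,S)\quad\text{for all }z\in S .$$
The functional $d_w$ exists by the separation theorem. This way of handling the set $S$ is taken from $(^{13})$.

**Proof of a) ⇒ b) and of the last assertion of Theorem 1.** Take $Z=E$ and $\Gamma$ from (A). The method keeps an at most countable set $\Delta\subset\Gamma$, initially empty. At each step it processes one rational linear combination $w$ of elements of $\Delta$. It queries $\pi(w)$, and adds to $\Delta$ the supports of $n_w$, of $d_w$ and of the subgradients received. A diagonal enumeration ensures that every rational combination of elements that ever enter $\Delta$, including $w=0$, is eventually processed.

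Let $\Delta$ now denote the final set, and fix $z\in S$. Choose rational combinations $y_j$ of elements of $\Gamma$ with $y_j\to z$. Write $y_j=w_j+w_j'$, where $w_j$ involves only $\Delta$ and $w'_j$ involves only $\Gamma\setminus\Delta$. Every functional used by the method vanishes on every $w_j'$. Therefore
$$\|w_i-w_j\|=\langle n_{w_i-w_j},y_i-y_j\rangle\le\|y_i-y_j\|,$$
$$\operatorname{dist}(w_j,S)\le\langle d_{w_j},y_j-z\rangle\to0 .$$
So the points $w_j$ and the queries $u_j=\pi(w_j)$ converge to a common limit.

A continuous convex functional is Lipschitz near this limit, so the subgradients $g_j$ of $f$ received at $u_j$ are bounded. Hence
$$f(u_j)-f(z)\le\langle g_j,u_j-z\rangle=\langle g_j,u_j-w_j\rangle+\langle g_j,y_j-z\rangle\to0 .$$
This proves b). In the constrained problem the same argument gives $\limsup q(u_j)\le q(z)$. If $q(z)<0$, then $u_j\in Q$ for large $j$. Such points $z$ are dense in $Q$, and the last assertion follows. ∎

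The implications b) ⇒ c) and d) ⇒ e) are immediate: alternate the queries of the method with the points $v^n$, and compare $f(v^n)$ with $\lim r_t(f)$. The implications b) ⇒ d) and c) ⇒ e) are trivial. Only e) ⇒ a) remains.

**Proof of sufficiency in Theorems 2 and 3.** Embed $E$ isometrically in $Z=C(B')$, and take $H,T$ from (B). Let $g$ be a subgradient of $f\in\mathcal F$ at $\pi(w)$, extended to $Z$ with the same norm, and put $c=g+2d_w$. Then $\|c\|\le3$, and for all $z\in S$
$$f(\pi(w))-f(z)\le\langle g,w-z\rangle+2\operatorname{dist}(w,S)\le\langle c,w-z\rangle. \tag{2}$$

The $k$-th cycle is an outer approximation process of Haugazeau's type $(^{14})$. Start with $L_1=\{h\in H:\|h\|\le k\}$. Let $h_t$ be the point of least norm in $L_t$. Query $\pi(Th_t)$, form the corresponding functional $c_t$, and put
$$L_{t+1}=\{h\in L_t:\ \langle c_t,Th_t-Th\rangle\ge1/k\}.$$
The cycle ends when $L_{t+1}$ is empty. Note that
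$$\|h-h_t\|\ge1/(3k)\qquad\text{for } h\in L_{t+1}. \tag{3}$$

Suppose the cycle never ends, and let $h$ be a weak cluster point of $(h_t)$. Then $h\in L_t$ for all $t$. So $\|h_t\|\le\|h\|$, and the nondecreasing numbers $\|h_t\|$ tend to $\|h\|$. Also $\|(h+h_t)/2\|\ge\|h_t\|$. Local uniform convexity gives $h_t\to h$, contrary to (3). Thus every cycle is finite.

Let $z\in S$ and $\|h\|\le k$. The point $h$ is removed at some step $t$ of the cycle. By (2),
$$f(\pi(Th_t))-f(z)\le1/k+3\|Th-z\|.$$
So (1) holds with
$$\varepsilon_k(z)=\frac1k+3\inf_{\|h\|\le k}\|Th-z\|\to0 .$$

If $H$ is a Hilbert space, then by (3)
$$\|h_{t+1}\|^2\ge\|h_t\|^2+\|h_{t+1}-h_t\|^2\ge\|h_t\|^2+1/(9k^2).$$
The $k$-th cycle therefore has at most $9k^4+1$ queries. The number of cycles completed after $t$ queries tends to infinity uniformly in $f$, which gives an estimate in terms of $t$. Before the first cycle ends, use the bound $\|x_1-z\|$. ∎

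**4°.** We turn to necessity. For nonempty $G\subset B'$ put
$$p_G(x)=\sup_{g\in G}|\langle g,x\rangle|.$$
If $\Phi$ is a set-valued map defined on the finite subsets of $B'$, write $\Phi(G)$ for the union of the sets $\Phi(F)$ over all finite $F\subset G$.

The next lemma attaches such a map to an arbitrary test. Its proof uses the device of Nemirovski and Yudin $(^{6})$ of hiding later affine pieces under decreasing shifts.

**Lemma 1.** *For every randomized test, correct or not, there is a map $\Phi$ from the finite subsets of $B'$ to the countable subsets of $S$ with the following property. Let $\emptyset\ne G\subset B'$ and $z\in S$ satisfy*
$$m:=\inf_{x\in\Phi(G)}p_G(x-z)>0,$$
*and let $0<\eta\le m/4$. Then there are $f,f^*\in\mathcal F$ and a sequence $v^n\in S$ such that:*

1. *$f$ is a supremum of affine functionals with linear parts in $G\cup(-G)\cup\{0\}$, and $f(z)\le2\eta$;*
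2. *$(v^n)$ is minimizing for $f^*$ but not for $f$;*
3. *with probability at least $9/10$, the test makes the same queries and receives the same germs for $f$ and $f^*$, and $f>m$ at all these queries.*

**Proof.** For finite $F\subset B'$, call a functional *$F$-polyhedral* if it is the maximum of finitely many functionals $\langle g,\cdot\rangle+r$ with $g\in F\cup(-F)\cup\{0\}$ and $r$ rational. There are countably many of these. By induction on $|F|$, choose a countable set $\Phi(F)\subset S$ such that:

(i) it contains $\Phi(F_1)$ for all $F_1\subset F$, and it is closed under taking midpoints;

(ii) it contains a minimizing sequence on $S$ for each $F$-polyhedral functional;

(iii) if the test is run on an $F$-polyhedral functional with $v^1,\dots,v^t\in\Phi(F)$, its $t$-th query lies in the closure of $\Phi(F)$.

Each requirement adds only countably many points to a countable set, so countably many rounds of additions produce $\Phi(F)$.

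Given $G,z,\eta$, put $p(x)=p_G(x-z)$ and $\eta_t=2^{-t}\eta$, and let $V$ be the closure of $\Phi(G)$. Then $V$ is convex and $p\ge m$ on $V$. We construct functionals $0=\psi_0\le\psi_1\le\cdots$, each $F$-polyhedral for some finite $F\subset G$.

Suppose $\psi_{t-1}$ and $v^1,\dots,v^{t-1}$ have been chosen. Choose $v^t\in\Phi(G)$ that minimizes $\max\{\psi_{t-1},p\}$ on $V$ to within $\eta_t$. Let $x_t$ be the $t$-th query of the test on $\psi_{t-1}$ and $v^1,\dots,v^t$. By (iii), $x_t$ is a separably valued random element of the complete space $V$. So there is a compact set $C_t\subset V$ with
$$v^t\in C_t,\qquad \Pr(x_t\notin C_t)\le2^{-t}/10 .$$

For each $x\in C_t$ choose $g\in G\cup(-G)$ with $\langle g,x-z\rangle>p(x)-\eta_t/2$. Choose a rational $r$ with $3.5\,\eta_t<r+\langle g,z\rangle<4\eta_t$. The functional $\ell=\langle g,\cdot\rangle+r$ satisfies
$$\ell\le p+4\eta_t\ \text{ on }E,\qquad \ell>p+3\eta_t\ \text{ near }x .$$
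By compactness, finitely many of these functionals have a maximum exceeding $p+3\eta_t$ on a neighborhood of $C_t$. Let $\psi_t$ be the maximum of them and of $\psi_{t-1}$.

Put $f=\sup_t\psi_t$. Then $f\le p+2\eta$, which gives assertion 1. All pieces added after step $t$ are at most $p+2\eta_t$. Consequently,
$$f=\psi_s=\psi_t>p\quad\text{near }C_t,\ \text{ for all }s\ge t. \tag{4}$$

Put $\hat f=\max\{f,p\}$, $m^*=\inf_V\hat f\ge m$, and $f^*=\max\{f,m^*\}$. We claim that
$$f>m^*\quad\text{on each }C_t. \tag{5}$$
Let $x\in C_t$. By (4), $\hat f=\psi_t$ near $x$, and $\psi_t(x)>m$. Since $\psi_t(z)<m$, property (ii) gives $y\in V$ with $\psi_t(y)<m$. A small move from $x$ toward $y$ stays in $V$ and strictly decreases $\hat f$. This proves (5).

We have $\hat f\le\max\{\psi_{t-1},p\}+4\eta_t$. So the choice of $v^t$, together with (5), gives
$$m^*<f(v^t)\le m^*+5\eta_t .$$
Hence $(v^t)$ is minimizing for $f^*$. It is not minimizing for $f$, because $f(z)\le m/2<m^*$. This is assertion 2.

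With probability at least $9/10$ we have $x_t\in C_t$ for all $t$. On this event, (4) and (5) show that $f$, $f^*$ and all $\psi_s$ with $s\ge t$ have the same germs at $x_1,\dots,x_t$. By induction on $t$, the first $t+1$ queries for each of these functionals are $x_1,\dots,x_{t+1}$. This gives assertion 3. ∎

**Proof of the Corollary.** Regard the method as a test that ignores $(v^n)$. Let $G$ be a countable dense subset of the unit ball of $L_1[0,T]$. Then $p_G$ is the norm of $L_\infty$, and $\Phi(G)$ is countable. Since $L_\infty$ is not separable, Riesz's lemma gives $z\in S$ with $m>1-\delta/2$. Apply Lemma 1 with $\eta=\min\{\delta,m\}/4$. The functional $f$ is a supremum of weak\* continuous affine functionals, and $\mu(f)\le\delta/2$. ∎

Say that a Banach space $X$ has *property (P)* if there is a map $\Phi$ from the finite subsets of its dual ball to the countable subsets of $X$ such that the linear span of $\Phi(G)$ is $p_G$-dense in $X$ for every nonempty subset $G$ of that ball.

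If a randomized test is correct, the situation of Lemma 1 cannot occur. Otherwise, since $2/3+2/3+9/10>2$, for some value of the random parameter one and the same verdict would be right for both $f$ and $f^*$. So $\Phi(G)$ is $p_G$-dense in $S$ for every nonempty $G$. The span of $S$ is dense in $E$ and $p_G\le\|\cdot\|$. Therefore **e) implies that $E$ has property (P).**

**5°.** Property (P) is a variant of the full projectional generator, which characterizes weakly Lindelöf determined spaces by a theorem of González and Montesinos $(^{15})$; see also $(^{16})$. We give a proof of the next lemma because the construction is needed again in 6°.

**Lemma 2.** *If $X$ has property (P), there is a subset $\Gamma$ of its unit ball, with dense linear span, on which every $g\in X'$ has at most countable support.*

**Proof.** Property (P) passes to the range of any projection $R$ with $\|R\|\le2$: use the map $F\mapsto R\,\Phi(\tfrac12R^*F)$.

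We argue by induction on the density character $\kappa$ of $X$. If $X$ is separable, take $\Gamma$ countable. Suppose $\kappa$ is uncountable, and fix a norming functional $n_x$ for each $x\in X$.

Call a nonempty subset $G$ of the dual ball *saturated* if it contains $n_x$ for all rational combinations $x$ of elements of $\Phi(G)$. Every set lies in a saturated set of the same or countable cardinality. The union of an increasing chain of saturated sets is saturated.

Let $G$ be saturated, and let $V_G$ be the closed linear span of $\Phi(G)$. On $V_G$ the seminorm $p_G$ equals the norm, so $V_G$ is $p_G$-complete. By (P), each $x\in X$ therefore has a unique $P_Gx\in V_G$ with $p_G(x-P_Gx)=0$. The map $P_G$ is a linear projection, and $\|P_Gx\|=p_G(x)\le\|x\|$. If $G\subset G_1$ are both saturated, then $V_G\subset V_{G_1}$ and $\ker P_{G_1}\subset\ker P_G$. Thus $P_GP_{G_1}=P_{G_1}P_G=P_G$.

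Choose an increasing chain of saturated sets $G_\alpha$, $1\le\alpha\le\kappa$, taking unions at limit ordinals. Arrange that $|G_\alpha|\le\max\{|\alpha|,\aleph_0\}$ and that $G_\kappa$ contains $n_x$ for all $x$ in a dense subset of $X$. Put $P_\alpha=P_{G_\alpha}$ and $P_0=0$. Then $P_\kappa=I$. For a limit ordinal $\lambda$, the space $P_\lambda X$ is the closure of $\bigcup_{\alpha<\lambda}P_\alpha X$.

It follows that the blocks
$$X_\alpha=(P_{\alpha+1}-P_\alpha)X,\qquad \alpha<\kappa,$$
span a dense subspace of $X$. Each block has property (P) and density less than $\kappa$. Let $\Gamma_\alpha\subset X_\alpha$ be given by the induction hypothesis, and put $\Gamma=\bigcup_\alpha\Gamma_\alpha$. It remains to show that a functional $g$ with $\|g\|\le1$ vanishes on all but countably many blocks.

Suppose not. Let $\lambda$ be the supremum of the first $\omega_1$ indices of blocks on which $g\ne0$. Since $\lambda$ has uncountable cofinality, every $x\in X$ satisfies $P_\lambda x=P_\beta x$ for all sufficiently large $\beta<\lambda$. So we can choose $\beta_1<\beta_2<\dots<\lambda$ such that
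$$P_\lambda x=P_{\beta_{j+1}}x\quad\text{for all }x\in\Phi(F),\ F\subset\{gP_\lambda,gP_{\beta_1},\dots,gP_{\beta_j}\}.$$

Let $G=\{gP_\lambda,gP_{\beta_1},gP_{\beta_2},\dots\}$. Choose $\alpha$ with $\sup_j\beta_j\le\alpha<\lambda$ and $z\in X_\alpha$ with $\langle g,z\rangle=2$. For any $x$ in the span of $\Phi(G)$ and all large $j$,
$$\langle gP_\lambda-gP_{\beta_j},z-x\rangle=2 .$$
Thus $p_G(z-x)\ge1$ for all such $x$, contrary to (P). ∎

Together with 4° and (A), this proves e) ⇒ a). **Theorem 1 is proved.**

**6°.** It remains to prove necessity in Theorems 2 and 3. We use a quantitative form of the double limit condition of Grothendieck and James.

An *$\varepsilon$-ladder* in a set $A\subset E$ is a finite or infinite sequence of pairs $z_i\in A$, $g_i\in B'$ such that
$$|\langle g_j,z_i\rangle-\langle g_i,z_j\rangle|\ge\varepsilon\qquad(i<j).$$
Call $A$ *$\varepsilon$-thin* if it contains no infinite $\varepsilon$-ladder, and *uniformly $\varepsilon$-thin* if the lengths of its $\varepsilon$-ladders are bounded. Call a set *(uniformly) $\sigma$-thin* if, for every $\varepsilon>0$, it is a countable union of (uniformly) $\varepsilon$-thin sets.

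**Lemma 3.** *If a deterministic method with cycles admits an estimate (1), then $E$ is $\sigma$-thin. If moreover $t_k=k$, then $E$ is uniformly $\sigma$-thin.*

**Proof.** Fix $\varepsilon>0$ and positive integers $k,\rho$, and put
$$A=\{z\in S:\ \|z\|\le\rho,\ \varepsilon_k(z)\le\varepsilon/16\}.$$
For fixed $\varepsilon$ these sets cover $S$. We show that $A$ is $\varepsilon$-thin, and uniformly so if $t_k=k$.

Suppose that $A$ contains an infinite $\varepsilon$-ladder or, in the second case, arbitrarily long finite ones. Then $\varepsilon\le2\rho$. By Ramsey's theorem we may assume that, for all $i<j$, the numbers $\langle g_j,z_i\rangle$ and $\langle g_i,z_j\rangle$ lie within $\varepsilon/8$ of constants $\alpha$ and $\beta$, respectively. Then $|\alpha-\beta|\ge3\varepsilon/4$. Changing the signs of all $g_j$ if necessary, assume $\alpha>\beta$. It follows that
$$\langle g_j-g_{j'},z_i\rangle\le-\varepsilon/2\qquad(j<i<j'). \tag{6}$$

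Put $\eta_t=4^{-t}\varepsilon/12$. We shall choose functionals $a_t$ with $\|a_t\|\le1/2$ and define
$$\psi_0(x)=\|x\|-2\rho,\qquad \psi_t(x)=\max\{\psi_{t-1}(x),\ \langle a_t,x\rangle+3\eta_t\}.$$
Let $x_t$ be the $t$-th query of the method on $\psi_{t-1}$. The functional $a_t$ is chosen after $x_t$, so that:

(i) $|\langle a_t,x_s\rangle|\le\eta_s$ whenever $s\le t$ and $\|x_s\|\le5\rho$;

(ii) there is a point $z\in A$, depending on $t$, with $\langle a_s,z\rangle\le-\varepsilon/8$ for all $s\le t$.

*Infinite ladder.* Let $g_\infty$ be a weak\* cluster point of $(g_j)$. Then (6) holds with $g_\infty$ in place of $g_{j'}$, for all $i>j$. Take $a_t=(g_{j_t}-g_\infty)/4$, with $j_t$ chosen so that (i) holds. Any $z_i$ with $i>j_1,\dots,j_t$ satisfies (ii).

*Finite ladders.* Here we need only $k$ steps. Let $J_0$ be the set of all indices. If $\|x_t\|\le5\rho$, use the pigeonhole principle to choose $J\subset J_{t-1}$ on which the numbers $\langle g_j,x_t\rangle$ differ by at most $4\eta_t$. The ratio $|J|/|J_{t-1}|$ can be bounded below in terms of $t,\rho,\varepsilon$ alone. If $\|x_t\|>5\rho$, take $J=J_{t-1}$. Put
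$$j=\min J,\qquad j'=\max J,\qquad a_t=(g_j-g_{j'})/4,\qquad J_t=J\setminus\{j,j'\}.$$
For a sufficiently long ladder, $J_k$ is nonempty. Condition (i) holds by construction, and (ii) follows from (6) for any $z_i$ with $i\in J_t$.

In both cases put $f=\sup_t\psi_t\in\mathcal F$. If $\|x_s\|>5\rho$, then $f=\psi_0>0$ near $x_s$. If $\|x_s\|\le5\rho$, then by (i) the $s$-th affine piece is at least $2\eta_s$ at $x_s$, while all later pieces are at most $7\eta_s/4$ there. All the pieces are 1-Lipschitz. Thus in either case
$$f=\psi_t=\psi_s>0\quad\text{near }x_s,\ \text{ for all }t\ge s .$$
As in Lemma 1, the queries of the method on $f$ are therefore the points $x_t$.

Let $t=t_k(f)$, which is finite. On $\psi_t$ the method makes the same first $t$ queries, receives the same germs, and ends its $k$-th cycle at the same moment. We have $r_t(\psi_t)>0$. On the other hand, the point $z$ from (ii) satisfies
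$$\psi_t(z)\le\max\{-\rho,\ -\varepsilon/8+3\eta_1\}=-\varepsilon/16 .$$
Since $\varepsilon_k(z)\le\varepsilon/16$, this contradicts (1). So $S$ is (uniformly) $\sigma$-thin.

We pass from $S$ to $E$. By Ramsey's theorem, the sum of an $\varepsilon$-thin set and an $\varepsilon'$-thin set is $(\varepsilon+\varepsilon')$-thin. Multiplying an $\varepsilon$-thin set by $\lambda\ne0$ gives a $|\lambda|\varepsilon$-thin set. Both statements also hold in the uniform sense. The ball $U$ of radius $\varepsilon/6$ about zero is uniformly $\varepsilon/2$-thin. Finally, $E$ is covered by the countably many sets
$$\lambda_1S+\dots+\lambda_NS+U,\qquad \lambda_i\in\mathbb Q\setminus\{0\}.$$
By the preceding remarks, each of these is a countable union of (uniformly) $\varepsilon$-thin sets. ∎

The last step follows the pattern of the inner characterizations of these classes of spaces in $(^{17,18})$; for the uniform case see also $(^{19})$.

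**Lemma 4.** *Let $X$ have property (P) and be $\sigma$-thin, and let $\Gamma$ be the set constructed in Lemma 2. For each $\varepsilon>0$ there is a covering $\Gamma=\bigcup_{n\ge1}\Gamma^n$ such that*
$$\{\gamma\in\Gamma^n:\ |\langle g,\gamma\rangle|\ge\varepsilon\}$$
*is finite whenever $\|g\|\le1$. If $X$ is uniformly $\sigma$-thin, this set can be made to have at most $n$ elements.*

**Proof.** We follow the induction of Lemma 2. If $\Gamma$ is countable, use singletons. Otherwise, each block $X_\alpha$ inherits (uniform) $\sigma$-thinness by the Hahn–Banach theorem, so there are coverings $\Gamma_\alpha=\bigcup_n\Gamma^n_\alpha$ as required. Write $X=\bigcup_mA_m$ with each $A_m$ (uniformly) $\varepsilon$-thin. Cover $\Gamma$ by the sets
$$D_{m,n}=A_m\cap\bigcup_\alpha\Gamma_\alpha^n .$$

Let $\|g\|\le1$. Suppose that $z_i\in D_{m,n}\cap X_{\alpha_i}$, where $\alpha_1<\alpha_2<\cdots$, and that $|\langle g,z_i\rangle|\ge\varepsilon$. Put $g_i=gP_{\alpha_i}$. For $i<j$ we have $\langle g_j,z_i\rangle=\langle g,z_i\rangle$ and $\langle g_i,z_j\rangle=0$. So the pairs $(z_i,g_i)$ form an $\varepsilon$-ladder in $A_m$.

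Hence only finitely many blocks contribute such points, and each contributes finitely many. In the uniform case the total is at most $n$ times a constant depending on $m$. Renumber the sets $D_{m,n}$, inserting empty sets if necessary. ∎

**Proof of necessity in Theorems 2 and 3.** A method that admits an estimate is convergent, so $E$ has property (P) by 3° and 4°. By Lemma 3, Lemma 4 applies to $E$. Let $\Gamma^{k,n}$ be the covering obtained for $\varepsilon=1/k$. Put $\theta_k(s)=\operatorname{sign}(s)\max\{|s|-1/k,0\}$, and define
$$\Psi(g)=\Big(2^{-k-n}\,\theta_k(\langle g,\gamma\rangle)\Big)_{k,n\ge1,\ \gamma\in\Gamma^{k,n}},\qquad g\in B'.$$

The map $\Psi$ takes $B'$ into a bounded subset of the space $c_0$ on this index set. In the uniform case it takes $B'$ into a bounded subset of $\ell_2$, since $\sum_{k,n}n\,4^{-k-n}<\infty$. Each coordinate of $\Psi$ is weak\* continuous. On bounded subsets of $c_0$ and $\ell_2$, the weak topology is that of coordinatewise convergence, so $\Psi$ is continuous into the weak topology. It is injective, because $\theta_k(s)\to s$ and $\Gamma$ has dense span.

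Thus $\Psi$ is a homeomorphism of $B'$ onto a weakly compact subset of $c_0$, respectively of $\ell_2$. **Theorems 2 and 3 are proved.** ∎

Corson and Eberlein compacta were earlier characterized through infinite topological games by Gruenhage $(^{20})$. There the players choose points and open sets, whereas here every answer must come from one convex functional. The countable decomposition in Lemma 3 has an analogue in the theory of nonuniform learning $(^{21})$. We have not studied randomized versions of Theorems 2 and 3.

**CITED LITERATURE**

1. E. S. Levitin, On necessary and sufficient conditions under which a given sequence is minimizing, *Dokl. Akad. Nauk SSSR* (1968).
2. P. Hájek, V. Montesinos, J. Vanderwerff, V. Zizler, *Biorthogonal Systems in Banach Spaces*, Springer (2008).
3. M. Fabian, G. Godefroy, V. Zizler, *Israel J. Math.*, **124** (2001).
4. D. Kutzarova, S. Troyanski, *Studia Math.*, **72** (1982).
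5. M. Talagrand, *Ann. of Math.*, **110** (1979).
6. A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).
7. N. Srebro, K. Sridharan, A. Tewari, On the universality of online mirror descent, *NIPS* (2011).
8. B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina, arXiv:2609.20687 (2026).
9. D. Amir, J. Lindenstrauss, *Ann. of Math.*, **88** (1968).
10. W. J. Davis, T. Figiel, W. B. Johnson, A. Pełczyński, *J. Funct. Anal.*, **17** (1974).
11. S. Troyanski, *Studia Math.*, **37** (1971).
12. Y. Benyamini, T. Starbird, *Israel J. Math.*, **23** (1976).
13. A. Cutkosky, F. Orabona, arXiv:1802.06293 (2018).
14. Y. Haugazeau, Thesis, Université de Paris (1968).
15. A. González, V. Montesinos, *Czechoslovak Math. J.*, **59** (2009).
16. J. Orihuela, M. Valdivia, *Rev. Mat. Univ. Complut. Madrid*, **2** (1989).
17. M. Fabian, G. Godefroy, V. Montesinos, V. Zizler, *J. Math. Anal. Appl.*, **297** (2004).
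18. M. Fabian, V. Montesinos, V. Zizler, *J. London Math. Soc.*, **69** (2004).
19. G. Grelier, M. Raja, *J. Funct. Anal.*, **284** (2023).
20. G. Gruenhage, *Topology Appl.*, **17** (1984); **23** (1986).
21. G. M. Benedek, A. Itai, *J. Comput. System Sci.*, **48** (1994).
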